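# Noise alone can make the zero-patient problem computationally hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the difficulty of locating the source of an SIR outbreak can depend on the probability $\nu$ that a state in the snapshot is misreported. Consider one-step recovery, a transmission probability $\lambda<1$ and a degree bound $\Delta$ with $\lambda(\Delta-1)>1$. Assume that local pseudorandom generators exist, as they do if factoring is hard. For any prescribed noise levels $\nu_1<\nu_2$, we construct networks of maximum degree $\Delta$ on which a typical major outbreak has three phases. Up to $\nu_1$, the source is efficiently narrowed down to polylogarithmically many of the $n$ vertices. Between $\nu_1$ and $\nu_2$ this remains statistically possible, but no efficient algorithm narrows it down even to $n^{1-\varepsilon}$ vertices. Above $\nu_2$, no estimator does. With $\nu_1=0$, arbitrarily weak noise turns an easy problem into an intractable one. Confusion between susceptible and recovered individuals can do the same. For geometric recovery times the results hold with polylogarithmic degrees.

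## I. Introduction

The Susceptible-Infected-Recovered (SIR) model on a contact network is easy to simulate and difficult to invert. The best known inverse question is the zero-patient problem: given the network and a later snapshot, find the vertex at which the outbreak began. Rigorous guarantees mostly concern trees [1–3]. On general graphs, the standard tools are dynamic message passing [4] and Belief Propagation (BP) [5]. Limits due to the age of the outbreak are discussed in Ref. [6], and repeated noisy tests are analysed in Ref. [7].

Altarelli, Braunstein, Dall'Asta, Ingrosso and Zecchina [8] extended BP to snapshots in which states are misreported, or in which susceptible and recovered individuals cannot be told apart. They presented this as a harder problem, yet found numerically that BP tolerates strong noise on random graphs. This leaves open in what sense noise makes the problem harder. It may erase the information about the source. It may also leave the information in place but beyond the reach of efficient algorithms, which is the *hard phase* of the statistical physics of inference [9].

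NP-hardness results for epidemics [10, 11] do not settle this, because they concern exact probabilities or worst-case observations rather than typical outbreaks. On random graphs, Ghio et al. [12] looked for a hard phase and found none, while Braunstein et al. [13] gave evidence of replica symmetry breaking in a related model.

We prove, under a standard cryptographic assumption, that noise alone can create a hard phase, and that the two boundaries of this phase can be placed anywhere. For one-step recovery this holds for every $\lambda<1$ and every degree bound above the epidemic threshold. That includes the values $\lambda=0.6$, $\mu=1$, $\Delta=4$ used in the noisy source-detection experiments of Ref. [8]. The networks are specially constructed. Everything else is typical: the source is uniform, the rates are homogeneous and known, and the observations are drawn from the model.

The idea is to make the outbreak compute. Its fronts display a label of the source, masked by bits that record whether certain thin paths transmitted the infection. The information that tests give about those bits falls by an unbounded factor under any increase of the noise. A second masked copy of the label is displayed only in encrypted form.

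Several ingredients have precedents. Cryptography has been used to prove hardness of posterior inference in other settings [14]. The masking follows the wire-tap idea [15], and the encryption is a variant of Naor's commitment [16]. Our gates use an idea related to slice functions [17], and our hidden coins exploit the noise sensitivity of tribes [18]. Detection of a path in noise was studied in Ref. [19], and the random sum of Appendix B is familiar from random walks in random environments [20].

Section II gives the model and the results. Sections III and IV construct the networks, and Section V analyses inference on them. Technical proofs are in the Appendices.

## II. Epidemic process and observation models

Let $G$ be a graph on $n$ vertices, with a uniformly random source $s$. At each step an infected vertex transmits to each susceptible neighbour with probability $\lambda$, and then recovers with probability $\mu$. Except in Theorem 2 and Appendix C, we take $\mu=1$.

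In that case, declare each edge *open* independently with probability $\lambda$. The infection time $t_v$ is the length of a shortest open path from $s$ to $v$. At time $T$, the vertex $v$ is in state $R$, $I$ or $S$ according as $t_v<T$, $t_v=T$ or $t_v>T$. Distances and clusters always refer to open edges. The outbreak is *major*, an event denoted by $\mathcal M$, if it eventually infects at least $\sqrt n$ vertices.

A vertex in state $x$ at time $T$ gives an independent report with law $Q_x$. We use the two observation models of Ref. [8].

- **Noise of level $\nu\in[0,2/3)$.** The true state is reported with probability $1-\nu$, and each other state with probability $\nu/2$.
- **Confusion.** State $I$ is reported correctly. States $S$ and $R$ are both reported as $S$ or $R$ with equal probabilities.

Consider a sequence of networks and observation times with $n\to\infty$ and $\liminf P(\mathcal M)>0$. An estimator maps the reports to a list of vertices. It is *efficient* if it is computed by randomized circuits of size polynomial in $n$, which may depend on the network and on all parameters.

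An estimator *succeeds* if its lists have $(\log n)^{O(1)}$ entries and $P(s\in\text{list}\mid\mathcal M)\to1$. A class of estimators *fails* if, for every $\varepsilon>0$, each member with lists of at most $n^{1-\varepsilon}$ entries has $P(s\in\text{list}\mid\mathcal M)\to0$. The problem is

- **easy** if some efficient estimator succeeds;
- **hard** if some estimator succeeds but the efficient estimators fail;
- **impossible** if all estimators fail.

An observer can raise the noise level by replacing reports with uniform symbols at random. Hence success at one level implies success at all lower levels, with or without efficiency, and the phases can only occur in the order above. We show that their boundaries are otherwise arbitrary.

**Assumption A.** There are a constant $d$ and maps $\Gamma_\kappa:\{0,1\}^\kappa\to\{0,1\}^{\kappa+1}$, each output bit depending on at most $d$ input bits, such that polynomial-size circuits distinguish $\Gamma_\kappa(\text{uniform})$ from a uniform string only with advantage $\kappa^{-\omega(1)}$.

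This follows from the existence of a one-way function computable in logarithmic depth and secure against polynomial-size circuits, and in particular from the hardness of factoring [21, 22].

**Theorem 1.** *Let $\mu=1$, $\lambda<1$ and $\lambda(\Delta-1)>1$. Let $0\le\nu_1<2/3$ and $\nu_1\le\nu_2\le2/3$. Under Assumption A, there is a sequence of networks of maximum degree at most $\Delta$, with $T=(\log n)^{O(1)}$ and $\liminf P(\mathcal M)>0$, on which the problem with fixed noise $\nu\in[0,2/3)$ is*

1. *easy if $\nu\le\nu_1$;*
2. *hard if $\nu_1<\nu\le\nu_2$;*
3. *impossible if $\nu>\nu_2$.*

*If $\nu_2=2/3$, the problem with confused observations is also hard. If $\nu_1=\nu_2$, Assumption A is not needed.*

**Theorem 2.** *For all $\lambda,\mu\in(0,1)$, the conclusions of Theorem 1 hold with maximum degree $O(\log^4n)$ in place of $\Delta$, with the same use of Assumption A.*

The condition on $\Delta$ in Theorem 1 cannot be weakened.

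**Proposition 3.** *Let $\mu=1$, $\lambda<1$ and $\lambda(\Delta-1)\le1$. On networks of maximum degree $\Delta$, $P(\mathcal M)\to0$. For either observation model, every $T$ and every list size, an efficient estimator comes within $o(1)$ of the optimal value of $P(s\in\mathrm{list})$.*

*Proof.* The cluster of $s$ is dominated by an almost surely finite branching process. It therefore has more than $h=\lfloor\sqrt{\log n}\rfloor$ vertices with probability $o(1)$, uniformly in $G$. For each candidate $v$, enumerate the at most $2^{\Delta h}$ outcomes of its cluster exploration that have at most $h$ vertices. Sum their probabilities, weighted by the likelihood of the reports $y$. This gives numbers $w(v,y)\le P(s=v,y)$ whose total deficit over $v$ and $y$ is $o(1)$. Ranking by $w$ loses at most this deficit. ∎

## III. Reliable propagation through unreliable contacts

Let $N\to\infty$ and $K=\lceil\log^2N\rceil$. The final network has $n=N(\log N)^{O(1)}$ vertices. The letters $c,C$ denote positive constants independent of $N$.

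**Blocks.** Appendix A provides a constant $\theta_0>0$ and a graph of maximum degree $\Delta$ on $M=\Theta(K^2)$ vertices, some of which are *free* and have degree two. With probability at least $1-e^{-cM}$, one of its clusters contains at least $3\theta_0M$ free vertices. A *block* is a copy of this graph. Its *core* is the internal cluster with the most free vertices, with ties broken by a fixed rule.

Each block independently receives a uniformly random ordered list of $3K$ distinct free vertices, its *ports*. Each port takes at most one further edge. Until Section V D, probabilities include the choice of ports.

**Wires.** A *bundle* matches $K$ ports of one block to $K$ ports of another. One bundle in the network will be *thin*, with only $\lceil\sqrt{\log N}\rceil$ edges. Put $L=M^4$. A *unit wire* is a row of $L^2$ blocks joined by bundles. A wire of length $w$ is a row of $w$ unit wires.

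**Hubs.** Take a balanced binary tree with at least two leaves. Place a block at each node and $K$ further blocks along each edge, and join adjacent blocks by bundles. Everything attached to such a *hub* uses a leaf of its own.

**Terminals.** A leaf may carry a *terminal*, which is a new vertex joined to one port. Its *socket* is the row of $K$ blocks ending at that leaf. The terminal is *anchored* if an open path within the socket joins it to a core. Terminals are anchored independently, with a common probability $\theta\ge\lambda\theta_0$.

**Bridges.** A *bridge* is a path of $O(\log N)$ edges between two terminals. Its inner vertices are terminals or new vertices of degree two. Bridges are vertex-disjoint. A bridge *conducts* if its two ends are anchored and all its edges are open.

Since $\Delta\ge3$, these parts respect the degree bound.

**Lemma 1.** *There is a number $\ell\in[L(L-1),L^2M]$ with the following property. Take a network with at most $N^2$ vertices built from these parts, in which every cycle of blocks runs through a wire. The event $\mathcal G$ that all of the following hold has probability $1-o(1)$.*

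*(a) Every core has at least $3\theta_0M$ vertices, and every bundle has an open edge joining two cores.*

*(b) If an open path runs from a terminal through its whole socket, that terminal is anchored.*

*(c) A vertex is within distance $O(KM)$ of a core if its cluster meets a core, or if it lies in a connected open subgraph with $4KM$ vertices and no bridge edge.*

*(d) Every open path crossing a unit wire has length at least $(1-o(1))\ell$. Any two core vertices of a unit wire are within distance $(1+o(1))\ell$.*

The proof is in Appendix A. By (a), the core vertices of a hub are within distance $O(KM\log N)=o(\ell)$ of one another. Thus, on the time scale $\ell$, hubs act as points and wires as deterministic delays.

## IV. Construction of the contact network

### A. Coins and probes

We use two kinds of bridge.

- A *chain* has an odd number $r$ of edges. Each inner vertex is the terminal of a separate *idle* hub.
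- A *probe* has $j=\lceil\sqrt{\log N}\rceil$ inner vertices of degree two. It is *live* if both its ends are anchored.

A *coin* between two hubs consists of $\lceil4^{-k}\lambda^{-r}\rceil$ parallel chains, and is *on* if one of them conducts. The integers $k,r$ are fixed below, with $\lambda^{-r}\ge4^k$. The probability $\pi$ that a coin is on then satisfies
$$c\,4^{-k}\le\pi\le2\cdot4^{-k},\tag{1}$$
where $c$ depends only on $\lambda$ and $\theta_0$.

Call an edge *secret* if it belongs to a live probe, or if it is a chain edge with both endpoints anchored. Let $\mathcal D$ consist of the network and the states of all other edges. Anchoring does not involve bridge edges. Therefore, given $\mathcal D$, the secret edges remain independently open with probability $\lambda$.

**Lemma 2.** *If there are $B$ coins, the joint law of $\mathcal D$ and the coins is within total variation $CBe^{-cr}$ of the law in which the coins are independent Bernoulli$(\pi)$ variables, independent of $\mathcal D$.*

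*Proof.* Let $q$ be the probability, given $\mathcal D$, that a chain conducts. If it does conduct, then $q=\lambda^h$, where $h$ is its number of secret edges. Its inner terminals span $(r-1)/2$ disjoint edges. Each is secret with probability $\theta^2$, independently of the others and of conduction. Hence
$$Eq^2=E[q\,\mathbb 1_{\rm conducts}]\le\lambda^r\bigl(1-\theta^2(1-\lambda)\bigr)^{(r-1)/2}.$$
Given $\mathcal D$, a coin is off with probability $\prod_i(1-q_i)$, a product over independent chains. By the Efron–Stein inequality, this product has variance at most $\sum_iEq_i^2\le Ce^{-2cr}$. The coins are conditionally independent, so summing their expected deviations from $\pi$ proves the lemma. ∎

Probes are partly visible. Assign to an inner vertex of a probe the state $R$ if open probe edges join it to an anchored end, and $S$ otherwise. Lemma 4 will identify these with the true states at time $T$. Let $Y$ denote the resulting reports on all live probes.

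Let $P_0$ be the law of the $j$ reports of a live probe, and let $P_1=Q_R^{\otimes j}$ be their law given that it conducts. The posterior probability that a live probe conducts, and its *visibility*, are
$$\varphi(y)=\lambda^{j+1}\frac{P_1(y)}{P_0(y)},\qquad J(\nu)=E_{P_1}\varphi .$$
We have
$$E_{P_0}\varphi=\lambda^{j+1},\qquad E_{P_0}\varphi^2=\lambda^{j+1}J,\qquad\text{and so}\quad J\ge\lambda^{j+1}.\tag{2}$$

**Lemma 3.** *For $0\le\nu<\nu'<2/3$, there is $\delta>0$ such that $J(\nu')\le j^{-\delta}J(\nu)$ for all large $j$.*

This estimate, proved in Appendix B, is what makes both transitions sharp.

### B. Rails

Choose $N$ *labels* in $\{0,1\}^m$, with $m=O(\log N)$, at pairwise Hamming distance at least $m/4$. A greedy choice suffices. For each label build a *community*, which is a hub with $L^3$ leaves, using the same tree for all labels. Join every community by a unit wire to one hub, the *collector*.

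Let $z$ be the label of the community containing $s$. If there is none, let $z$ be an independent uniform label. In both cases $z$ is uniform and independent of the ports and edge states.

A *rail* is a hub carrying a bit, with value 1 when the infection reaches it early. Rails come in pairs with bits $(x,x')$. A pair is *valid* if $x\ne x'$, and its *sum* is $x+x'$. There are three types.

**Label pairs.** For each $i\le m$, join one rail by unit wires to all communities whose $i$-th bit is 1. Join the other rail to those whose $i$-th bit is 0. Their bits are $(z_i,1-z_i)$.

**Probe pairs.** Join each rail to the collector by $W=\lceil\lambda^{-j}\rceil$ probes. Its bit is 1 if one of them conducts. For each $i\le m$ and $a\in\{1,2\}$, take
$$\rho_a=\left\lceil\frac{\log j}{J(\nu_a)}\right\rceil=N^{o(1)}$$
such pairs, said to be of kind $a$. The *hint* of a pair is $z_i\oplus x$ if the pair is valid, and 0 otherwise. By Lemma 3,
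$$\rho_aJ(\nu_a)\to\infty,\qquad\rho_aJ(\nu)\to0\quad\text{for }\nu>\nu_a.\tag{3}$$
If $\nu_2=2/3$, omit the pairs of kind 2 and let the hints of kind 2 be the bits $z_i$ themselves.

**Key pairs.** Join each rail to the collector by $4^k$ coins. Its bit is 1 if one of them is on.

In a probe pair or a key pair, the two bits are independent and identically distributed, with mean bounded away from 0 and 1.

Put $\kappa=\lfloor N^\gamma\rfloor$, for a small constant $\gamma$. Key pairs come in groups of $D=O(\log\kappa)$, with $D$ large enough that a group contains no valid pair with probability at most $\kappa^{-3}$. The *key bit* of a group is the first bit of its first valid pair, or 0 if there is none.

### C. Published bits

A *commitment* to a bit $h$ consists of the $K$ strings
$$\Gamma_\kappa(u_b)\oplus h\,u'_b,\qquad b=1,\dots,K,\tag{4}$$
where $u_b\in\{0,1\}^\kappa$ and $u_b'\in\{0,1\}^{\kappa+1}$ consist of fresh key bits.

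Suppose the key bits are uniform. If $h=0$, all the strings lie in the range of $\Gamma_\kappa$. If $h=1$, they are independent and uniform, so all lie in that range with probability at most $2^{-K}$. Exhaustive search therefore opens a commitment, whereas under Assumption A efficient algorithms cannot distinguish the two cases. If $\nu_1=\nu_2$, we let $\Gamma_\kappa$ simply append a zero.

The *published bits* are the hints of kind 1 and the bits of the commitments to all hints of kind 2. There are at most $\kappa^2$ published bits and at most $\kappa^2$ key bits. Each published bit is a Boolean function of a set of whole pairs, containing at most
$$k=2D(d+1)+4$$
rails.

### D. Gates and displays

An epidemic naturally computes only the OR of early signals. The following identity lets it publish any function, while disclosing nothing else except sums.

Let $f$ be a published function of $k'\le k$ rails. Expand it as $f(x)=\sum_Ab_A\prod_{i\in A}(1-x_i)$, where the $b_A$ are integers with $|b_A|\le2^k$. For nonempty $A$, put $n_A=2^k-b_A\ge0$ and $\mathrm{OR}_A(x)=1-\prod_{i\in A}(1-x_i)$. Then
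$$e_f(x):=\sum_{A\ne\emptyset}n_A\mathrm{OR}_A(x)=2^k\bigl(2^{k'}-2^{k'-|x|}\bigr)+f(x)-f(0),\tag{5}$$
where $|x|$ is the number of ones. Thus $e_f(x)$ is determined by $f(x)$ and the sums of the pairs. Conversely, its parity determines $f(x)$.

A *gate* for $f$ has its own *output hub* and, for each nonempty $A$, its own *OR hub*. The OR hub is joined to every rail of $A$ by a unit wire, and to the output hub by $n_A$ coins. The *bit of the gate* is 1 if one of these coins is on for some $A$ with $\mathrm{OR}_A(x)=1$. Given the rail bits, gate bits are independent, with
$$P(\text{gate bit}=0\mid x)=(1-\pi)^{e_f(x)}.\tag{6}$$
Build $16^kK$ gates for each published function, and complete the network as follows.

- Join a new hub, the *clock*, to the collector by the thin bundle.
- Give each gate a *junction* hub. Join it to the output hub by a unit wire and to the clock by a wire of length 3.
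- Attach to each junction a dead-end wire of length 10, its *display*.
- Join every rail, OR hub, output hub and idle hub to the collector by a *backup wire* of length 4.

The number of coins is $B=\kappa^{O(1)}$ and does not depend on $r$. Choose an odd $r=O(\log\kappa)$ such that $\lambda^{-r}\ge4^k$ and the error in Lemma 2 is $o(1)$.

The bridges and gates, with the hubs and wires added for them, contribute $\kappa^{O(1)}$ vertices. The exponent does not depend on $\gamma$, so we fix $\gamma$ small enough that they contribute at most $N$. The community wires, with their share of the collector and the label rails, contribute $O(NmL^2M)$. The communities contain at least $NL^3M$ vertices. Hence $s$ lies in a community with probability $1-o(1)$, and each community has polylogarithmic size.

Finally, set $T=\lfloor13.5\,\ell\rfloor$.

### E. Content of the snapshot

Let $\tau$ list the infection times of the endpoints of the thin bundle on the clock side, with values above $T$ replaced by $\infty$. It has at most $(T+2)^{\lceil\sqrt{\log N}\rceil}=N^{o(1)}$ possible values.

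**Lemma 4.** *Suppose that $\mathcal G$ and $\mathcal M$ hold and that $s$ lies in a community. Then the cluster of $s$ contains all cores, and the following hold at time $T$.*

*(a) Outside the displays of gates with bit 0, the whole cluster has recovered. The probes have the states assigned in Section IV A.*

*(b) The display of a gate with bit 0 contains an infected vertex, and its last block is entirely susceptible.*

*(c) The states of all vertices, other than the inner vertices of live probes, can be computed in polynomial time from $\mathcal D$, the gate bits and $\tau$.*

*Proof.* All cores are connected without using bridges, by Lemma 1(a). No bridge is near a community, so Lemma 1(c) puts $s$ within distance $o(\ell)$ of the cores of its community. Measure time in units of $\ell$, up to $o(1)$.

A self-avoiding path that enters an idle hub from its chain can leave only by the backup wire. Any route from $s$ that crosses a backup wire takes time at least 5. By Lemma 1(b), the other routes pass through a bridge and both its end sockets only if it conducts. Lemma 1(d) then gives these arrival times.

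| Part | Arrival time |
|---|---|
| Collector, clock, rails with bit 1 | $1$ |
| Other communities | $2$ |
| OR hubs | at least $2$, and exactly $2$ if $\mathrm{OR}_A(x)=1$ |
| Rails with bit 0 | at least $3$ |
| Junction of a gate with bit 1 | $3$ |
| Junction of a gate with bit 0 | $4$, and only through the clock |

For the fourth row, a rail with bit 0 must be reached from another community, from an OR hub or by its backup wire. For the last row, a route that reaches the junction from the output hub must use a backup wire or an OR hub all of whose rails have bit 0. In either case it takes time at least 5.

Every hub is reached by time 5, and hence every core outside the displays by time 9. A display with bit 1 is completed at time 13. The last block of a display with bit 0 is first reached at time 14.

Together with Lemma 1(c), this proves the first part of (a). The second part follows from Lemma 1(b). For (b), a shortest path to the last core of the display has its vertex at distance exactly $T$ inside that display.

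For (c), observe that secret chain edges and live probes join anchored terminals, which are already connected to the cores. Apart from the inner vertices of live probes, the cluster of $s$ is therefore determined by $\mathcal D$. By (a), it remains to treat a vertex $v$ of the cluster that lies in a display with bit 0.

A shortest path to $v$ last visits the junction at time 4, by Lemma 1(c). By the table, it arrives through the clock, and it uses no bridge after its last crossing of the thin bundle. Consequently
$$t_v=\min_w\bigl(\tau_w+\operatorname{dist}_{\mathcal D}(w,v)\bigr),$$
where $w$ ranges over the clock-side endpoints and $\operatorname{dist}_{\mathcal D}$ uses only non-secret open edges. This determines the state of $v$. ∎

The source lies in a core of a community with probability bounded below. On $\mathcal G$ it then infects a positive fraction of the network, so $\liminf P(\mathcal M)>0$. Errors of probability $o(1)$ therefore remain $o(1)$ after conditioning on $\mathcal M$.

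## V. Inference of the source

### A. Inference below the thresholds

The published bits can be read efficiently at every fixed $\nu<2/3$. By Lemma 4, the last block of a display has at least $3\theta_0M$ recovered vertices if the gate bit is 1, and none otherwise. Counting reports of $R$ in that block reads the bit with error probability $e^{-cM}$.

By (5), $0\le e_f\le4^k+1$. By (1), the possible values of (6) are thus separated by at least $c4^{-k}$. Hoeffding's inequality shows that the $16^kK$ gate bits determine $e_f(x)$, and hence $f(x)$, with error probability $e^{-cK}$. A union bound covers all gates and published bits.

Next we show that the hints of kind $a$ determine $z$ when $\nu\le\nu_a<2/3$. Add noise so that $\nu=\nu_a$, and write $J=J(\nu_a)$. For a probe rail with bit $x$, let $U$ be the sum of $\varphi(y)$ over its $W$ probes.

The observer does not know which probes are live. However, an unanchored end has the same effect on the states as a closed end edge. The unconditional law of the reports of a probe is therefore at most $(1-\lambda)^{-2}P_0$. By (2) and Lemma 3,
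$$\operatorname{Var}U\le CJ,\qquad E\varphi\le C\lambda^j=o(J).$$
A probe conducts with probability $\alpha=\theta^2\lambda^{j+1}$, and in that case $\varphi$ has mean $J$. Hence
$$E[U\mid x=1]-E[U\mid x=0]\ \ge\ EU-E[U\mid x=0]=\frac{W\alpha\,(J-E\varphi)}{1-\alpha}\ \ge\ cJ.$$

For a pair with hint $h$ and statistics $U,U'$, put $V=(2h-1)(U-U')$. Invalid pairs contribute zero to its mean, by symmetry. Thus
$$(-1)^{z_i}E[V\mid z_i]\ge cJ,\qquad E[V^2\mid z_i]\le CJ.$$
Estimate $z_i$ by the sign of the sum of $V$ over its $\rho_a$ independent pairs. By Chebyshev's inequality and (3), the error probability is at most $C/(\rho_aJ)=o(1)$.

By Markov's inequality, fewer than $m/8$ coordinates are wrong with probability $1-o(1)$. The nearest label is then $z$, and we output its community.

For $a=1$ every step is efficient, which proves part 1 of Theorem 1. For $a=2$ we first open the commitments by exhaustive search. If $\nu_2=2/3$, this gives $z$ directly. So some estimator succeeds whenever $\nu\le\nu_2$.

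### B. Failure above the thresholds

Take an estimator with lists of size at most $n^{1-\varepsilon}$. It may depend arbitrarily on the choice of ports. Suppose either that it is efficient and $\nu_1<\nu\le\nu_2$, or that $\nu>\nu_2$. We show that $P(\mathcal M,\ s\in\text{list})\to0$.

*Step 1: removing the timing.* Give the observer $\mathcal D$, $Y$ and the gate bits. For each possible $\tau$, the observer computes the states in Lemma 4(c), adds noise, inserts $Y$ and runs the estimator. It collects the labels of all communities that meet any of the resulting lists.

For the true $\tau$, the simulated reports can be coupled with the real ones on the event of Lemma 4. The new list therefore contains $z$ with probability at least $P(\mathcal M,\ s\in\text{list})-o(1)$. It has at most $N^{o(1)}n^{1-\varepsilon}\le N^{1-\varepsilon/2}$ labels. Efficiency is preserved.

*Step 2: removing the gates.* Given $\mathcal D$, the coins are independent of $z$ and of the probes and their reports. By Lemma 2, at a cost $o(1)$ we may make the coins independent of all these variables and of $\mathcal D$.

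By (5) and (6), the gate bits can then be sampled efficiently from the published bits and the sums of the pairs. With probability $1-O(1/\kappa)$, every key group contains a valid pair. Given such sums, the key bits are uniform and independent of $z$, $\mathcal D$, $Y$ and the hints.

We may therefore suppose that the observer receives only
$$\mathcal H=(\mathcal D,\ Y,\ \text{all sums}),$$
the hints of kind 1, and commitments with fresh uniform keys to the hints of kind 2. Label pairs always have sum 1, so $\mathcal H$ is independent of $z$.

*Step 3: removing the commitments.* In the efficient case, fix $z$, $\mathcal H$ and all the hints. The test of whether $z$ is listed becomes a polynomial-size circuit applied to the strings (4). Replace these strings one at a time by uniform strings. Since $n$ is polynomial in $\kappa$, Assumption A shows that the acceptance probability changes by $o(1)$ in total, uniformly in the fixed data. The commitments may thus be discarded.

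In the case $\nu>\nu_2$, we instead reveal the hints of kind 2, from which the observer can generate the commitments. In both cases, by (3), the number of hints left to the observer is $o(m/J(\nu))$.

*Step 4: bounding the information in the hints.* Write $\mathcal I$ for mutual information. For a probe rail,
$$P(x=0\mid\mathcal D,Y)=\prod_{\text{its live probes}}(1-\varphi(y)).$$
By the Efron–Stein inequality and (2), this has variance at most $W\lambda^{j+1}J(\nu)\le2J(\nu)$. The mean of $x$ is bounded away from 0 and 1. Bounding relative entropy by $\chi^2$-divergence gives
$$\mathcal I(x;\mathcal D,Y)\le CJ(\nu).$$

Given $\mathcal H$, an invalid pair has a constant hint, and a valid pair has a hint of entropy at most $\log2$. Given also $z$, the hints are independent, and each has the conditional entropy of the bit $x$ of its pair. Since $x$ is uniform given only that its pair is valid,
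$$\mathcal I(z;\text{hints}\mid\mathcal H)\le\sum_{\rm pairs}\mathcal I(x;\mathcal D,Y\mid x+x')\le\sum_{\rm pairs}\mathcal I(x,x';\mathcal D,Y).$$
The bits $x,x'$ are independent, both unconditionally and given $(\mathcal D,Y)$. Each term on the right is therefore at most $2CJ(\nu)$, and the sum is $o(m)=o(\log N)$.

Fano's inequality for lists now gives
$$P(z\text{ is listed})\le\frac{o(\log N)+\log2}{(\varepsilon/2)\log N}\longrightarrow0.$$
This proves the failure statements in parts 2 and 3.

### C. Confused observations

Let $\nu_2=2/3$. By Lemma 4, a display contains an infected vertex exactly when its gate bit is 0. Confused observations thus reveal the published bits, and exhaustive search recovers $z$.

On the other hand, $Q_S=Q_R$, so the visibility of a probe is $\lambda^{j+1}$. By (2), this is at most $J(\nu)$ for any $\nu>\nu_1$. The four steps of Section V B apply unchanged, and the efficient estimators fail.

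### D. Fixing the network

So far we have averaged over the ports. By monotonicity in $\nu$, only countably many quantities need to tend to zero. They are:

- the probability that $\mathcal G$ fails;
- the error probabilities, on $\mathcal M$, of the successful estimators at the thresholds below $2/3$, at the rational noise levels in their ranges, and under confusion when $\nu_2=2/3$;
- for each integer $b$, the largest value of $P(\mathcal M,\ s\in\text{list})$ over lists of size $n^{1-1/b}$, at each relevant rational noise level or under confusion, restricted to circuits of size $n^b$ where efficiency is required.

Denote these functions of the ports by $F_{i,N}\in[0,1]$. Each has mean tending to zero. For the last family this uses the fact that the estimator in Section V B could depend on the ports.

The mean of $\sum_i2^{-i}F_{i,N}$ therefore tends to zero. For each $N$, choose ports at which this sum is at most its mean. This gives a single deterministic sequence of networks and completes the proof of Theorem 1. ∎

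## VI. Conclusion

Under Assumption A, observational noise can make patient zero computationally inaccessible while leaving it statistically identifiable. For one-step recovery and $\lambda<1$, this happens for every degree bound that permits major outbreaks, and the easy, hard and impossible phases can have any prescribed boundaries. In particular, no polynomial-time method, whether based on BP, Monte Carlo or learning, matches Bayesian inference from noisy snapshots on all such networks. This remains true even among networks on which the noiseless problem is easy.

The networks are engineered, and the results do not imply a hard phase on random graphs. Bounded degree is proved only for $\mu=1$. We leave open whether the degree in Theorem 2 can be lowered to the epidemic threshold.

## Appendix A: Blocks and wires

We use the following special case of the results of Bollobás and Riordan [23]. If $\lambda'<1$ and $\lambda'(\Delta-1)>1$, then bond percolation with parameter $\lambda'$ on a uniform $\Delta$-regular graph with $M_0$ vertices has a cluster of size at least $cM_0$, with probability at least $1-e^{-cM_0}$ for large even $M_0$.

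Take $M_0=2K^2$ and subdivide each edge independently with probability $\eta>0$. The new vertices are the free ones. An original edge is fully open with probability $\lambda'=(1-\eta)\lambda+\eta\lambda^2$, which is supercritical for small $\eta$. Given the fully open edges, each is subdivided independently with probability $\eta\lambda^2/\lambda'$. The large cluster therefore contains linearly many free vertices, except with exponentially small probability. By averaging, some fixed subdivided graph has this property. That graph is the block.

*Proof of Lemma 1.* (a) Condition on cores containing at least $3\theta_0M$ free vertices. Since $K=o(M)$, each successive port lies in its core with conditional probability at least $2\theta_0$. A bundle of $h$ edges thus fails with probability at most $(1-\lambda\theta_0^2)^h$. A union bound covers the ordinary bundles, and the thin bundle fails with probability $o(1)$.

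(b) Fix a row of $K$ consecutive non-branching blocks and a vertex $v$ in an end block. Reveal the blocks in order from that end. If the cluster of $v$ within the row reaches block $i+1$, then some port of that block is joined by an open edge to the cluster of $v$ in the first $i$ blocks. The index of the first such port is determined before block $i+1$ is revealed. That port lies in the core with probability at least $\theta_0$.

Hence the cluster crosses the row without meeting a core with probability at most $(1-\theta_0)^{K-1}$. By a union bound, we may assume:

$(\ast)$ Every cluster of such a row that crosses the row contains a core vertex.

Applying $(\ast)$ to sockets gives (b).

(c) A connected subgraph with $4KM$ vertices and no bridge edge meets more than $3K+1$ blocks. These form a tree, because cycles of blocks run through wires. Branching blocks are more than $K$ apart, so the subgraph crosses a row as in $(\ast)$. Its vertices are then within distance $5KM$ of a core.

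Now suppose that the cluster of $v$ meets a core, and take a shortest path from $v$ to the cores. If it starts with $4KM$ vertices and no bridge edge, the previous bound applies. Otherwise it ends or enters a bridge within $4KM$ steps. It leaves that bridge through an anchored terminal, by (b) and the definition of anchoring. Its total length is therefore $O(KM)$.

(d) Divide a unit wire into $L$ segments of $L$ blocks. Let $X_i$ be the shortest crossing length within segment $i$, truncated at $LM$. These variables are independent and identically distributed in $[L-1,LM]$. Put $\ell=L\,EX_1$. By Hoeffding's inequality,
$$\Bigl|\sum_iX_i-\ell\Bigr|\le LM\sqrt{LK}=o(\ell)$$
except with probability $2e^{-2K}$, so this holds for all wires. Every crossing of the wire has length at least $\sum_iX_i$.

Conversely, by (a) the truncation is inactive. By $(\ast)$ and (a), each end of an optimal segment crossing is within distance $KM$ of the core of the corresponding end block. Joining these crossings through the cores costs $O(LKM)=o(\ell)$ in total. Two incomplete segments cost at most $2LM$ more. ∎

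## Appendix B: Visibility of a probe

*Proof of Lemma 3.* In a live probe, all inner vertices are $R$ with probability
$$\lambda^{j+1}+(j+1)\lambda^j(1-\lambda).\tag{B1}$$
Otherwise the susceptible vertices form an interval $\{a+1,\dots,b\}$ with $0\le a<b\le j$, which has probability
$$(1-\lambda)^2\lambda^{j-(b-a)}.\tag{B2}$$
For $\nu=0$, (B1) gives $J(0)=\Theta(1/j)$. For $\nu>0$, put
$$\xi_i=\frac{Q_S(y_i)}{\lambda Q_R(y_i)},\qquad Z=\sum_{0\le a\le b\le j}\ \prod_{i=a+1}^b\xi_i .$$
Equations (B1) and (B2) give $\varphi=\Theta(1/Z)$. Thus $J=\Theta(E[1/Z])$, where the $y_i$ are independent with law $Q_R$. Define
$$\Lambda_\nu(t)=\log E\xi_1^t=-t\log\lambda+\log\sum_yQ_R(y)^{1-t}Q_S(y)^t .$$
This function is strictly convex, with $\Lambda_\nu(0)=0$ and $\Lambda_\nu(1)=\log(1/\lambda)>0$.

Raising the noise applies a channel with positive entries to the distinct laws $Q_R$ and $Q_S$. By the strict form of Jensen's inequality, $\Lambda_\nu(t)$ strictly increases with $\nu$ for $0<t<1$, and strictly decreases with $\nu$ for $t<0$. In addition,
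$$\Lambda_\nu'(0)=\log\frac1\lambda-\Bigl(1-\frac{3\nu}2\Bigr)\log\frac{2(1-\nu)}\nu$$
strictly increases with $\nu$. We need four estimates.

*(i) If $0<t<1$ and $\Lambda(t)<0$, then $J\ge cj^{-1/t}$.* Subadditivity gives $EZ^t\le\sum_{a\le b}e^{(b-a)\Lambda(t)}\le Cj$. By Jensen's inequality, $E[1/Z]\ge(EZ^t)^{-1/t}$.

*(ii) If $t>0$ and $\Lambda(t)>0$, then $J\le Cj^{-1/t}$.* Put $u=\Lambda'(t)>0$ and $h=\lceil(\log j)/(tu)\rceil$. By Cramér's theorem, a product of $h$ consecutive factors is at least $e^{hu}\ge j^{1/t}$ with probability
$$e^{-h(tu-\Lambda(t))+o(h)}\ge j^{-1+c}.$$
There are $\lfloor j/h\rfloor$ disjoint stretches of this length. Hence $P(Z<j^{1/t})\le\exp(-j^{c/2})$ for large $j$. Since $Z\ge1$, the bound follows.

*(iii) For $-1\le t\le0$, $J\le Ce^{j\Lambda(t)}$.* Indeed, $Z\ge\max(1,\prod_i\xi_i)\ge(\prod_i\xi_i)^{-t}$.

*(iv) If $\Lambda'(0)\ge0$ and $t_*$ minimizes $\Lambda$ on $[-1,0]$, then $J\ge e^{j\Lambda(t_*)-o(j)}$.* Here $u=\Lambda'(t_*)\ge0$ and $(1+t_*)u=0$. Tilt the law of each $\xi_i$ by $\xi_i^{t_*}$. Under the tilted law, with probability tending to one,
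$$\max_{b\le j}\Bigl|\sum_{i\le b}\log\xi_i-bu\Bigr|=o(j).$$
On this event $Z\le e^{ju+o(j)}$. Its probability under the original law is $e^{j(\Lambda(t_*)-t_*u)+o(j)}$, which proves (iv).

Now let $\nu<\nu'$. Suppose first that $\nu=0$ or $\Lambda_\nu'(0)<0$. Let $\zeta=1$ in the former case, and let $\zeta\in(0,1)$ be the positive root of $\Lambda_\nu$ in the latter. Then $J(\nu)\ge j^{-1/\zeta-o(1)}$, by (B1) or (i). In both cases $\Lambda_{\nu'}(\zeta)>0$. So (ii) applies to $\nu'$ at some $t<\zeta$, and the lemma follows.

Suppose finally that $\Lambda_\nu'(0)\ge0$. The minimum of $\Lambda_{\nu'}$ on $[-1,0]$ is then strictly below $\Lambda_\nu(t_*)$. For $t_*<0$ this follows from strict monotonicity at $t_*$, and for $t_*=0$ from $\Lambda_{\nu'}'(0)>0$. By (iii) and (iv), $J(\nu')/J(\nu)$ is exponentially small in $j$. ∎

## Appendix C: Random recovery times

*Proof of Theorem 2.* We use the representation by delays from Ref. [8]. Take independent variables $g_u$ for vertices and $\sigma_{uv}$ for ordered pairs of neighbours, with
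$$P(g_u=g)=\mu(1-\mu)^g,\qquad P(\sigma_{uv}=g)=\lambda(1-\lambda)^g,\qquad g\ge0.$$
The arc $u\to v$ is open if $\sigma_{uv}\le g_u$, and then has length $\sigma_{uv}+1$. Infection times are directed distances, and $v$ is infected from time $t_v$ to time $t_v+g_v$. An arc is open with probability $p=\lambda/(\lambda+\mu-\lambda\mu)<1$. Arcs with distinct tails are independent.

Change the construction as follows.

- A block is a complete graph on $M=K^2$ vertices, all free, and its core is the whole block.
- A terminal is joined to every vertex of its leaf block and is always called anchored.
- Bridges are oriented from the collector to the rail, or from the OR hub to the output hub. A bridge conducts if all its forward arcs are open.
- In all formulas for chains and probes, $p$ replaces $\lambda$ and $\theta=1$.
- $\mathcal D$ consists of the network and the variables $g_u,\sigma_{uv}$ with $u$ in a block.

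The maximum degree is $O(\log^4n)$. We check the four lemmas.

*Lemma 1.* Call an arc immediate if $\sigma_{uv}=0$. Such arcs are always open and occur independently with probability $\lambda$. With probability $1-o(1)$, all $g_u$ are at most $K$, every bundle has an immediate arc in each direction, and within each block and its terminal every vertex reaches every other by two immediate arcs. This gives (a)–(c), with connections in both directions. Segment crossing times are independent and have the same law in the two directions, so the proof of (d) applies to each direction.

*Lemma 2.* The forward arcs of chains have distinct terminals as tails. The coins are therefore exactly independent of one another and of $\mathcal D$.

*Lemma 3.* Classify the outcomes on a probe by the number $a$ of inner vertices reached from its first end. If the susceptible interval is $\{a+1,\dots,b\}$, the arcs that decide this have distinct tails, which gives (B2) with $p$. All inner vertices are infected with probability $p^j(1-p)$ for each $a<j$, and $p^j$ for $a=j$. The sum is (B1) with $p$. Appendix B thus applies as written.

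*Lemma 4.* A bridge takes time $O(K\log N)=o(\ell)$ to cross. A reverse crossing leads only from a rail to the collector, or from an output hub to one of its own OR hubs. Neither changes the table of arrival times. Vertices infected by time $(13+o(1))\ell$ recover before $T$, since $g_v\le K$.

In a display with bit 0, take a shortest path to the last block. Its last vertex with $t_v\le T$ is still infected at time $T$, which gives (b). For (c), all block vertices and terminals outside these displays are recovered. Inside them, $t_v$ is computed as before and $g_v$ is part of $\mathcal D$.

Section V uses the epidemic only through these lemmas and the conditional independence of coins and probes given $\mathcal D$, which also holds here. It therefore proves Theorem 2. ∎
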